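# Minimax Wasserstein deconvolution of independent factor models: noise orders add within irreducible blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of the law of a signal $X=AS\in\mathbb R^d$ observed with additive noise $B\varepsilon$, all dimensions being fixed. The sources $S_k$ are independent and bounded, each with its own Nikol'skii regularity, possibly none. The matrix $A$ has rank $d$ and any number of columns. The errors $\varepsilon_j$ are independent and ordinary smooth, with regularly decaying characteristic functions. For every such $A$ and every $B$ we determine the minimax $1$-Wasserstein rate, up to logarithmic factors. It is the slowest univariate rate among the projections that involve a single irreducible block of $A$. For Laplace errors and sources without regularity, adding one common factor to a product law changes the rate from $n^{-1/5}$ to $n^{-1/(4d+1)}$. For every irreducible $A$, and for almost every $A$, the rate is attained without knowing $A$ or the regularities. When these are known, an unknown noise law with exponential tails can be replaced by a noise sample of size $n$. The results extend to all orders $p>1$, the lower bound then requiring one more condition on the noise, satisfied by Laplace errors when $B$ has rank $d$.

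## 1. Introduction

Let $Y_1,\dots,Y_n$ be independent copies of
$$
Y=X+\eta,\qquad X=AS=\sum_{k=1}^m a_kS_k,\qquad \eta=B\varepsilon=\sum_{j=1}^q b_j\varepsilon_j, \tag{1}
$$
where $a_k,b_j\in\mathbb R^d$ and the $m+q$ real variables $S_k,\varepsilon_j$ are independent. The law $\mu_\eta$ of the noise is known, except in Section 7. We wish to estimate the law $\mu$ of $X$ under the loss $W_p^p$, where $W_p$ is the Wasserstein distance of order $p\in[1,\infty)$.

The case $A=B=I$ is the product model of Scricciolo (2026, Section 8). There $W_1$ splits into $L^1$-distances between univariate distribution functions. That paper asks how far the link between Wasserstein and distribution function deconvolution extends beyond product laws. It also leaves open the case of an unknown matrix $B$. We take up both questions in model (1), which covers independent component analysis, its overcomplete version, error-component models and moving averages. For $m>d$, in general no change of coordinates turns $\mu$ into a product law, so the coordinatewise argument is unavailable.

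The answer involves the projections $t\cdot Y=t\cdot X+t\cdot\eta$. Let $\alpha_k$ be the regularity of $S_k$ and $\beta_j$ the order of $\varepsilon_j$. For $t\neq0$, put
$$
\alpha(t)=\sum_{k:\,t\cdot a_k\ne0}\alpha_k,\qquad \beta(t)=\sum_{j:\,t\cdot b_j\ne0}\beta_j,\qquad e(t)=\min\Big\{\frac12,\ \frac{\alpha(t)+p}{2\alpha(t)+2\beta(t)+1}\Big\}. \tag{2}
$$
For $p=1$, $e(t)$ is the exponent for recovering the distribution function of $t\cdot X$ in $L^1$ from the projected data. Under the assumptions of Section 2, and up to logarithmic factors, we obtain the following.

(i) *The minimax rate for every pair $(A,B)$.* The exponent is the minimum of $e(t)$ over the directions that involve a single irreducible block of $A$ (Sections 4 and 5). For $p>1$ the lower bound uses the additional condition (E3).

(ii) *Adaptation to the mixing matrix.* One estimator, free of $A$ and of the regularities, is minimax for every irreducible $A$ and for almost every $A$. Without noise, its $W_1$-rate is $n^{-1/2}$ in every dimension, for arbitrary bounded sources and with no identifiability condition.

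(iii) *A lower bound by resonance.* We construct sources whose oscillations survive in the law of $X$ only when all sources of a block act together. This forces every estimator to invert all the noise components that reach a prescribed direction.

(iv) *Unknown noise.* If $A$ and the regularities are known and the errors have exponential tails, a noise sample of size $n$ can replace knowledge of $B$ and of the error laws (Section 7).

We now place these results in the literature. Wasserstein deconvolution was studied by Caillerie et al. (2011) and, for supersmooth errors, by Dedecker and Michel (2013). For ordinary smooth errors on the line, the $W_1$-rate is due to Dedecker, Fischer and Michel (2015), and its version for regular densities to Rousseau and Scricciolo (2024). The latter also treat the multivariate problem through projections, and sums of noise orders like $\beta(t)$ appear in their inversion inequality. For unrestricted laws, however, projections do not determine the $W_1$-rate. Even without noise, that rate is $n^{-1/d}$ for $d\ge3$, whereas every projection is estimable at the rate $n^{-1/2}$; see Niles-Weed and Berthet (2022).

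For direct observations and a square mixing matrix, Samarov and Tsybakov (2004) obtained univariate rates for the density, and Lepski and Rebelles (2020) studied an unknown rotation of the plane. Rebelles (2016) treated density deconvolution with independent groups of coordinates. For $m>d$, the line of work of Kotlarski (1967), Li and Vuong (1998) and Bonhomme and Robin (2010) recovers the sources under non-vanishing conditions on their characteristic functions. We impose no such condition. To our knowledge, Wasserstein minimax rates were not known for overcomplete or unknown mixing.

Sections 2 and 3 give the assumptions and the estimator. Sections 4 and 5 contain the upper and lower bounds. Section 6 gives examples, and Section 7 treats unknown noise. The proofs are in the Supplement.

### 1.1. Notation

For a finite signed measure $\varrho$, let $\|\varrho\|_1$ be its total variation norm and $\varphi_\varrho(t)=\int e^{\mathrm i t\cdot x}\varrho(dx)$. Measures are identified with their densities. The law $N(0,4^{-s}I_d)$ is denoted by $\gamma_s$. We write $[x]=\max\{1,|x|\}$, and $\mathbb B(y,r)$ is a Euclidean ball. Constants $c,C>0$ depend on the fixed parameters of a statement, but not on $n$ or on the source laws. All risk bounds are for $n$ large enough.

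## 2. Assumptions on the noise and the signal

### 2.1. Assumptions on the noise

The columns $b_j$ are nonzero, $B$ may have any rank, and $q=0$ is allowed. The characteristic function $\varphi_j$ of $\varepsilon_j$ satisfies the following, for some $\beta_j>0$.

**(E1)** $|\varphi_j(u)|\ge c(1+|u|)^{-\beta_j}$ for all $u\in\mathbb R$.

**(E2)** For $|u|\ge1$, $\varphi_j$ is smooth and $|\varphi_j^{(i)}(u)|\le C_i|u|^{-\beta_j-i}$ for every $i\ge0$.

Gamma, Laplace and Linnik laws qualify. These two conditions are in force throughout. The next one is used only in the lower bound for $p>1$.

**(E3)** For all $0<r<R$ there is $C$ such that $\mu_\eta(\mathbb B(y,R))\le C\mu_\eta(\mathbb B(y,r))$ for every $y$.

It holds for Laplace errors when $B$ has rank $d$, since bounded translations then change probabilities by bounded factors.

### 2.2. Assumptions on the signal

**Definition 2.1 (Factor classes).** Let $\mathcal N(0,L)$ be the set of all laws on $[-1,1]$. For $\alpha>0$ and $r=\lceil\alpha\rceil-1$, let $\mathcal N(\alpha,L)$ be the set of densities $f$ on $\mathbb R$, supported in $[-1,1]$, such that
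$$
\|f^{(i)}\|_1\le L\quad(0\le i\le r),\qquad \|f^{(r)}(\cdot+z)-f^{(r)}\|_1\le L|z|^{\alpha-r}\quad(z\in\mathbb R).
$$
The class $\mathcal F(A,\boldsymbol\alpha,L)$ consists of the laws of $AS$, where the $S_k$ are independent with laws in $\mathcal N(\alpha_k,L)$. The class $\mathcal F_m$ is the union of $\mathcal F(A,\mathbf 0,L)$ over all $d\times m$ matrices with $|a_k|\le1$.

Whenever a matrix $A$ is fixed, we assume that it has rank $d$ and that $0<|a_k|\le1$.

**Definition 2.2 (Blocks).** Write $\mathbb R^d$ as a direct sum of as many nonzero subspaces as possible, with every $a_k$ lying in one of them. These subspaces are the *blocks* of $A$. The matrix is *irreducible* if it has a single block. For a block $V$, let $\Pi_V$ be the projection onto $V$ along the other blocks, and let
$$
T_V=\{t\in\mathbb R^d:\ t\cdot a_k=0\text{ whenever }a_k\notin V\}.
$$

The blocks are the spans of the connected components of the matroid of $A$ (Oxley, 2011). The inner product identifies $T_V$ with the dual of $V$. With $\beta_+=\sum_j\beta_j$, define
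$$
E=\min_V\ \min_{t\in T_V\setminus\{0\}}e(t),\qquad E_{\rm all}=\min_{t\ne0}e(t),\qquad E_0=\min\Big\{\frac12,\frac{p}{2\beta_++1}\Big\}. \tag{3}
$$

## 3. Multiscale minimum-distance estimator

After smoothing at scale $2^{-s}$, a factor law has about $2^s$ degrees of freedom rather than $2^{sd}$. Put
$$
s_n=\lfloor\log_2n\rfloor,\qquad r_s=(\log n)^3\sqrt{2^s/n}.
$$

**Proposition 3.1 (Estimation of the smoothed laws).** Let $\nu$ be the law of $\sum_{k\le m'}c_kU_k$, where $|c_k|\le1$ and the $U_k$ are independent with $|U_k|\le(\log n)^2$. Let $\omega$ be a known law. From $n$ observations of $\nu*\omega$ one can construct densities $\hat f_s$, depending only on $d,m',\omega$ and ranging over finite sets, such that with probability at least $1-1/n$,
$$
\|\hat f_s-\nu*\omega*\gamma_s\|_1\le r_s\qquad(0\le s\le s_n).
$$

Fix a smooth even function $\chi_0$ equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. For $k\ge1$, let $\chi_k(u)=\chi_0(2^{-k}u)-\chi_0(2^{1-k}u)$. For $\mathbf k\in\mathbb N_0^q$, let $\Delta_s$ and $\Delta_{s,\mathbf k}$ be the Fourier multipliers with symbols
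$$
\chi_s(|t|)\qquad\text{and}\qquad\chi_s(|t|)\prod_{j=1}^q\chi_{k_j}(t\cdot b_j).
$$
The complexity of a law $\nu$ is
$$
\mathcal R_n(\nu)=\sum_{s=0}^{s_n}\sum_{\mathbf k}2^{-sp}\min\big\{2^{\boldsymbol\beta\cdot\mathbf k}r_s,\ \|\Delta_{s,\mathbf k}\nu\|_1\big\}.
$$
Apply Proposition 3.1 to the $Y_i$ with $\omega=\mu_\eta$, and form the set
$$
\mathcal C_n=\{\nu\in\mathcal F_m:\ \|\hat f_s-\nu*\mu_\eta*\gamma_s\|_1\le r_s\text{ for all }s\le s_n\}.
$$
The estimator $\hat\mu_n$ minimizes $\mathcal R_n$ over $\mathcal C_n$ to within $1/n$, and is the point mass at $0$ if $\mathcal C_n$ is empty. This choice of the simplest candidate compatible with the data is in the spirit of Lepski's method. The estimator is a function of a finitely valued statistic, hence measurable. It uses none of $A$, $\boldsymbol\alpha$, $L$.

When the blocks are known, we apply the same procedure in each block $V$ to the sample $(\Pi_VY_i)$. The convolution of the resulting laws is denoted by $\hat\mu_n^{\rm bl}$.

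## 4. Risk upper bounds

**Proposition 4.1 (Inversion inequality).** Let $\mu,\nu\in\mathcal F_m$ satisfy $\|(\mu-\nu)*\mu_\eta*\gamma_s\|_1\le8r_s$ for all $s\le s_n$. Then
$$
W_p^p(\mu,\nu)\le C\{\mathcal R_n(\mu)+\mathcal R_n(\nu)+n^{-1}\}.
$$

**Proposition 4.2 (Bound on the complexity).** We have
$$
\sup_{\mathcal F(A,\boldsymbol\alpha,L)}\mathcal R_n\le Cn^{-E_{\rm all}}(\log n)^{m+q+4},\qquad \sup_{\mathcal F_m}\mathcal R_n\le Cn^{-E_0}(\log n)^{q+4}.
$$

**Theorem 4.3 (Oracle inequality and upper bounds).** For every $\mu\in\mathcal F_m$,
$$
\mathsf E\,W_p^p(\hat\mu_n,\mu)\le C\{\mathcal R_n(\mu)+n^{-1}\},
$$
where $C$ depends only on $d,m,p$ and the noise. Moreover, uniformly over $\mu\in\mathcal F(A,\boldsymbol\alpha,L)$,
$$
\mathsf E\,W_p^p(\hat\mu_n,\mu)\le Cn^{-E_{\rm all}}(\log n)^{m+q+4},\qquad \mathsf E\,W_p^p(\hat\mu_n^{\rm bl},\mu)\le Cn^{-E}(\log n)^{m+q+4}.
$$

## 5. Minimax optimality

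**Theorem 5.1 (Lower bound).** Let $L\ge L_0(A,\boldsymbol\alpha)$. If $p>1$ and $E<1/2$, assume also (E3). Then
$$
\inf_{\tilde\mu_n}\ \sup_{\mu\in\mathcal F(A,\boldsymbol\alpha,L)}\mathsf E\,W_p^p(\tilde\mu_n,\mu)\ge c\,n^{-E}(\log n)^{-C},
$$
where the infimum is over all estimators, including those that use $A$, $\boldsymbol\alpha$ and $L$.

This does not follow from a univariate lower bound. The statistician sees all of $Y$, and a source that is hard to recover from $t\cdot Y$ may be easy to recover from another projection. The proof rules this out by giving each source of a block its own carrier frequency. Irreducibility lets us choose the carriers so that they survive the mixing only all together.

**Corollary 5.2 (Minimax rates).** Let $L$ be large enough, and assume (E3) if $p>1$. Up to logarithmic factors:

(a) The minimax risk over $\mathcal F(A,\boldsymbol\alpha,L)$ is $n^{-E}$.

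(b) The estimator $\hat\mu_n$ attains it for every irreducible $A$, and for Lebesgue-almost every $A$.

(c) For $m\ge d$, the minimax risk over $\mathcal F_m$ is $n^{-E_0}$, and $\hat\mu_n$ attains it.

## 6. Structure of the rate exponent

Formula (2) can be written as
$$
e(t)=\frac12\Big[1+\frac{(\beta(t)-p+\frac12)_+}{\alpha(t)+p}\Big]^{-1}.
$$
For $p=1$, the positive part is the noise filter of Scricciolo (2026). Here it acts on the total order of the noise reaching a direction. Orders add inside a block, and the worst block sets the rate.

### 6.1. Comparison with the product model

For $A=B=I$ and $p=1$, $E$ is the smallest of the $d$ univariate exponents. The exponent stated in Scricciolo (2026, Section 8) involves a sum over the coordinates, and is smaller than $E$ when two of the $\beta_j$ exceed $1/2$. The two statements concern different classes. The class used there has no uniform moment bound, and the supports of its test densities grow with $n$. On a fixed bounded support, noise orders accumulate only through mixing.

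### 6.2. Examples

Let $p=1$, $d\ge2$, $B=I$, $\alpha_k\equiv\alpha$ and $\beta_j\equiv\beta\ge1/2$. Rescaling the columns of $A$ does not affect $E$.

| Signal | Exponent $E$ |
|---|---|
| Independent coordinates | $\dfrac{\alpha+1}{2\alpha+2\beta+1}$ |
| $m=d$, and the fullest row of $A^{-1}$ has $s$ nonzero entries | $\dfrac{\alpha+1}{2\alpha+2s\beta+1}$ |
| Common factor, $X_j=S_j+S_0$ | $\dfrac{d\alpha+1}{2d\alpha+2d\beta+1}$ |
| Moving average, $X_j=S_j+S_{j+1}$ | $\dfrac{2\alpha+1}{4\alpha+2d\beta+1}$ |
| Generic $A$, with $\ell=m-d+1$ | $\dfrac{\ell\alpha+1}{2\ell\alpha+2d\beta+1}$ |

In the first two rows, the spaces $T_V$ are spanned by the rows of $A^{-1}$. In the third, a vector $t$ with $s$ nonzero coordinates has $\alpha(t)\ge s\alpha$ and $\beta(t)=s\beta$, and the minimum occurs at $s=d$ with $\sum_jt_j=0$. In the last two, at most $d-1$ columns can be orthogonal to $t$, and this happens for some $t$ with no zero coordinate.

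The common factor model is instructive. When the characteristic functions do not vanish, its law is determined by the bivariate marginals (Kotlarski, 1967). One might therefore expect to pay for two noise components only. Theorem 5.1 shows that the minimax rate pays for all $d$ of them.

## 7. Deconvolution with unknown noise

**Theorem 7.1.** Suppose that $\mathsf P(|\varepsilon_j|>x)\le Ce^{-cx}$ for all $j$, and that an independent sample of size $n$ from $\mu_\eta$ is available. There are estimators, using none of $B$, $\boldsymbol\beta$ and the error laws, with the following properties.

(a) The first depends on $A,\boldsymbol\alpha,L,q$. Its risk over $\mathcal F(A,\boldsymbol\alpha,L)$ is at most $Cn^{-E}(\log n)^{m+q+4}$.

(b) The second depends only on $d,m,q$. Its risk over $\mathcal F_m$ is at most $Cn^{-E_0}(\log n)^{q+4}$.

Several questions remain. We have not determined the logarithmic factors, and the estimators are not computationally efficient. The case $\operatorname{rank}A<d$ is not covered by Theorem 5.1. For the exceptional reducible matrices with $E>E_{\rm all}$, we do not know whether $n^{-E}$ is attainable without knowing the blocks.

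---

# Supplement

## S1. Auxiliary results

**Lemma S1 (Noise kernels).** Let $\zeta\in C_c^\infty(\mathbb R\setminus\{0\})$. For large $M$, the functions $\kappa^\pm_M$ with Fourier transforms $\zeta(u/M)\varphi_j(u)^{\pm1}$ satisfy, for every $i$,
$$
|\kappa^\pm_M(x)|\le C_iM^{1\mp\beta_j}(1+M|x|)^{-i}. \tag{S1}
$$
For each $k\ge0$, $\chi_k/\varphi_j$ is the Fourier transform of a function of $L^1$-norm at most $C2^{k\beta_j}$. Finally, $\mathsf P(|\varepsilon_j|\le\delta)\ge c\delta^{2\beta_j}$ for small $\delta$.

*Proof.* By (E1) and (E2), each derivative of $\zeta(u)\varphi_j(Mu)^{\pm1}$ is $O(M^{\mp\beta_j})$. Integration by parts gives (S1). The second claim follows for large $k$. For the remaining $k$ it follows from Wiener's lemma, since $\varphi_j$ has no zero.

For the last claim, take $\int\zeta>0$. Then $\mathsf E\,\kappa_M^-(-\varepsilon_j)=M\int\zeta/(2\pi)$, so (S1) gives
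$$
c\le M^{\beta_j}\{\mathsf P(|\varepsilon_j|\le\delta)+(M\delta)^{-i}\}.
$$
Choose $M=\delta^{-2}$ and $i>2\beta_j$. ∎

The next lemma is classical for $p=1$. For $p>1$ it is a form of the negative Besov bound of Zighem (2026, Theorem 1.3). We include a proof for completeness.

**Lemma S2.** For laws $\mu,\nu$ on $\mathbb B(0,m)$ and $\varrho=\mu-\nu$,
$$
W_p^p(\mu,\nu)\le C\Big\{n^{-1}+\sum_{s\le s_n}2^{-sp}\|\Delta_s\varrho\|_1\Big\}.
$$

*Proof.* Let $\xi_0,\xi_1,\dots$ be i.i.d. with a smooth density supported in the unit ball. Let $k_s$ be the density of $\sum_{i\ge s}2^{-i}\xi_i$, which is a rescaling of the smooth density $k_0$.

Convolve $\mu$ and $\nu$ with $k_{s_n}$ and freeze their common part. The remainders are $(\varrho*k_{s_n})_\pm$. Given the remainders $(\varrho*k_s)_\pm$, convolve both with the law of $2^{1-s}\xi_{s-1}$ and freeze the common part again. This leaves $(\varrho*k_{s-1})_\pm$. The newly frozen mass is at most $\|\varrho*k_s\|_1$, and it has moved by at most $2^{2-s}$ on either side.

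Couple the initial positions of the frozen particles through their common final position. Couple what remains after stage $0$ arbitrarily. This gives
$$
W_p^p(\mu,\nu)\le C2^{-ps_n}+C\sum_{s\le s_n}2^{-sp}\|\varrho*k_s\|_1.
$$
Since $k_0$ is smooth and compactly supported, $\|\varrho*k_s\|_1\le C\sum_{i\ge0}2^{-(p+1)(i-s)_+}\|\Delta_i\varrho\|_1$. Sum over $s$, and use $\|\Delta_i\varrho\|_1\le C$ for $i>s_n$. ∎

## S2. Proofs for the upper bounds

**Proof of Proposition 3.1.** We first bound an entropy by matching moments, as in Ghosal and van der Vaart (2001). Fix $s\le s_n$, and put $R=(\log n)^2$ and $\ell=\lceil\log n\rceil$. Split $[-R,R]$ into at most $R2^s+1$ intervals $Q$, with centres $z_Q$ and half-lengths at most $2^{-s}$.

For $|c_k|\le1$, the $i$th derivative of the $L^1$-valued map $z\mapsto\gamma_s(\cdot-c_kz)$ has norm at most $2^{si}\sqrt{i!}$. On $Q$ this map is therefore a polynomial of degree less than $\ell$ in $2^s(z-z_Q)$, with coefficients of norm at most $1$, up to an error $(\ell!)^{-1/2}\le n^{-2}$.

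Consequently, changing each local moment
$$
\mathsf E\big[\{2^s(U_k-z_Q)\}^i\mathbf 1_{\{U_k\in Q\}}\big]\in[-1,1],\qquad i<\ell,
$$
by at most $n^{-4}$ changes the smoothed law of $c_kU_k$ by at most $3n^{-2}$ in $L^1$. Moving $c_k$ by $n^{-4}$ changes it by at most $R2^sn^{-4}\le n^{-2}$. Convolution contracts $L^1$, so we may change one factor at a time. Thus the densities $\nu*\omega*\gamma_s$ have a $1/n$-net of cardinality $N_s$, with $\log N_s\le C2^s(\log n)^4$.

Let $\mathcal Y$ consist of the sets $\{g>g'\}$, for $g,g'$ in the net. Write $Z_i$ for the observations and $P_n(D)=n^{-1}\sum_i\gamma_s(D-Z_i)$. Let $\hat f_s$ minimize $\max_{D\in\mathcal Y}|\int_Dg-P_n(D)|$ over the net. With $f=\nu*\omega*\gamma_s$, the inequality of Yatracos (1985; see Devroye and Lugosi, 2001, Chapter 6) reads
$$
\|\hat f_s-f\|_1\le\frac3n+4\max_{D\in\mathcal Y}\Big|\int_Df-P_n(D)\Big|.
$$
Each $P_n(D)$ is an average of i.i.d. variables in $[0,1]$ with mean $\int_Df$. By Hoeffding's inequality, the maximum is at most $C(\log n)^2\sqrt{2^s/n}$ with probability at least $1-n^{-2}$. A union bound over $s$ concludes. ∎

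**Proof of Proposition 4.1.** Let $\varrho=\mu-\nu$. One obtains $\Delta_{s,\mathbf k}\varrho$ from $\varrho*\mu_\eta*\gamma_s$ by the multiplier
$$
\chi_s(|t|)e^{4^{-s}|t|^2/2}\prod_j\frac{\chi_{k_j}}{\varphi_j}(t\cdot b_j).
$$
By scaling, the radial factor has a kernel of bounded $L^1$-norm. By Lemma S1, the $j$th factor of the product is the transform of a measure on the line $\mathbb Rb_j$, of norm at most $C2^{k_j\beta_j}$. Hence
$$
\|\Delta_{s,\mathbf k}\varrho\|_1\le\min\big\{C2^{\boldsymbol\beta\cdot\mathbf k}r_s,\ \|\Delta_{s,\mathbf k}\mu\|_1+\|\Delta_{s,\mathbf k}\nu\|_1\big\}.
$$
Now use Lemma S2, the identity $\Delta_s=\sum_{\mathbf k}\Delta_{s,\mathbf k}$, and the subadditivity of $x\mapsto\min\{a,x\}$. ∎

**Proof of Proposition 4.2.** The operators $\Delta_{s,\mathbf k}$ are uniformly bounded for $\|\cdot\|_1$, and vanish unless all $k_j\le s+C$. Each term of $\mathcal R_n(\mu)$ is therefore at most $C2^{-sp}(2^{\beta_+s}r_s)^{2E_0}\le Cn^{-E_0}(\log n)^3$. This proves the second bound.

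For the first, decompose the law of each $S_k$ with the multipliers $\chi_{i_k}$. Then $\Delta_{s,\mathbf k}\mu=\sum_{\mathbf i}\Delta_{s,\mathbf k}\mu_{\mathbf i}$, where $\mu_{\mathbf i}$ has transform $\varphi_\mu(t)\prod_k\chi_{i_k}(t\cdot a_k)$. For $i\ge1$ all moments of the kernel of $\chi_i$ vanish, so the Nikol'skii condition gives $\|\mu_{\mathbf i}\|_1\le C2^{-\boldsymbol\alpha\cdot\mathbf i}$.

A term vanishes unless some $t$ satisfies $[t]\asymp2^s$, $[t\cdot b_j]\asymp2^{k_j}$ and $[t\cdot a_k]\asymp2^{i_k}$ for all $j,k$. There are at most $C(\log n)^{m+q+1}$ such triples $(s,\mathbf k,\mathbf i)$. Put $\vartheta=2E_{\rm all}\le1$. Using $\min\{x,y\}\le x^\vartheta y^{1-\vartheta}$, we get
$$
\mathcal R_n(\mu)\le Cn^{-E_{\rm all}}(\log n)^{m+q+4}\sup_te^{\Phi(t)},
$$
where
$$
\Phi(t)=-\Big(p-\frac\vartheta2\Big)\log[t]-(1-\vartheta)\sum_k\alpha_k\log[t\cdot a_k]+\vartheta\sum_j\beta_j\log[t\cdot b_j].
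$$

It remains to bound $\Phi$ from above. The argument is an elementary form of the description of the Bergman fan by chains of flats (Ardila and Klivans, 2006). Since $\log[x]=\int_0^\infty\mathbf 1_{\{|x|>e^y\}}dy$, we can write $\Phi(t)=\int_0^\infty\phi(y)\,dy$, where $\phi$ is the corresponding combination of indicators.

Let $\mathcal U$ be the set of columns of $A$ and $B$. Choose $K>1$ with $|v|\le K$ on $\mathcal U$, and such that for every $t$ and every $Z\subset\mathcal U$:

- $|t\cdot v|\le K\max_{z\in Z}|t\cdot z|$ for all $v\in\mathcal U\cap\operatorname{span}Z$;
- $|t|\le K\max_{z\in Z}|t\cdot z|$ if $Z$ spans $\mathbb R^d$.

Call $y$ regular if none of the numbers $|t|$ and $|t\cdot v|$, $v\in\mathcal U$, lies in $[e^y/K,Ke^y]$. The other $y$ have measure at most $2(m+q+1)\log K$, and so contribute a bounded amount.

Let $y$ be regular. If $|t|\le e^y$, all indicators vanish. Otherwise, let $Z=\{v\in\mathcal U:|t\cdot v|\le e^y\}$. By regularity and the choice of $K$, the span of $Z$ is a proper subspace containing no other element of $\mathcal U$. Hence some $t'\ne0$ is orthogonal to $Z$ and to no other element of $\mathcal U$. Then
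$$
\phi(y)=\vartheta\{\alpha(t')+\beta(t')+\tfrac12\}-\{\alpha(t')+p\}\le0,
$$
because $\vartheta\le2e(t')$. ∎

**Proof of Theorem 4.3.** With probability at least $1-1/n$ we have $\mu\in\mathcal C_n$. On this event $\mathcal R_n(\hat\mu_n)\le\mathcal R_n(\mu)+1/n$, and Proposition 4.1 applies to $\mu$ and $\hat\mu_n$. Off this event the loss is at most $(2m)^p$. This proves the oracle inequality, and Proposition 4.2 gives the rate for $\hat\mu_n$.

In a block $V$, the sample $(\Pi_VY_i)$ follows model (1), with signal columns $a_k\in V$ and noise columns the nonzero $\Pi_Vb_j$. The map $v\mapsto t=\Pi_V^\top v$ is a bijection from $V$ to $T_V$, and $v\cdot\Pi_Vx=t\cdot x$. So the exponent $E_{\rm all}$ of this model is $\min_{T_V\setminus\{0\}}e$. The vectors $\Pi_VX$ are independent with sum $X$, and $W_p$ is subadditive under convolution. The bound for $\hat\mu_n^{\rm bl}$ follows. ∎

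## S3. Proofs for the lower bound

**Proof of Theorem 5.1.** Choose a block $V$ and $t^*\in T_V\setminus\{0\}$ with $e(t^*)=E$. Put
$$
I=\{k:a_k\in V\},\qquad J=\{j:t^*\cdot b_j\ne0\},\qquad\alpha^*=\alpha(t^*),\qquad\beta^*=\beta(t^*).
$$
Let $w$ be the density proportional to $\exp\{-1/(1-x^2)\}$ on $(-1,1)$. It is of Gevrey class $2$, so that
$$
|\varphi_w(u)|\le Ce^{-c\sqrt{|u|}}. \tag{S2}
$$
Let $w_A$ be the image of $w^{\otimes m}$ under $A$. We take $L_0$ so large that $w$, and the two fixed rescalings of it used in Step 6, lie in every $\mathcal N(\alpha_k,L_0/4)$.

Until Step 7, assume $E<1/2$, so that $\beta^*>1/2$. With $c_1$ small, define
$$
\Lambda=(\log n)^3,\qquad h^{2\alpha^*+2\beta^*+1}=n^{-1}(\log n)^{-20\beta^*-4},\qquad N=\lfloor c_1/(h\Lambda)\rfloor.
$$
A quantity is *negligible* if it is $O(n^{-a})$ for every $a$, uniformly over the hypotheses. Steps 1–5 prove the case $p=1$.

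*Step 1: choice of the frequencies.* Among the vectors $u\ne0$ with $\operatorname{supp}(A^\top u)\subset\operatorname{supp}(A^\top t^*)$, choose one for which this support is minimal. Then $u\in T_V$. Write $u_k=u\cdot a_k$. After relabelling and scaling, $u_1=1$.

Let $H=A^\top\mathbb R^d\subset\mathbb R^m$, let $\pi$ be the orthogonal projection onto $H^\perp$, and let
$$
\Gamma=\{(i_ku_k)_{k\le m}:\ \mathbf i\in\mathbb Z^m\}.
$$
By minimality, every element of $H$ supported in $\operatorname{supp}(A^\top u)$ is a multiple of $A^\top u$. So $\pi$ is injective on the space of vectors supported there whose first coordinate is zero. Every element of $\Gamma$ differs by an integer multiple of $A^\top u$ from an element of $\Gamma$ in that space. Therefore
$$
\pi\Gamma\text{ is a discrete group},\qquad\Gamma\cap H=\mathbb Z\,A^\top u. \tag{S3}
$$

For $\sigma\in\{-1,0,1\}^I$, extended by zero outside $I$, consider the linear map
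$$
Q_\sigma:T_V\to H^\perp,\qquad Q_\sigma t=\pi\big((\sigma_k\,t\cdot a_k)_{k\le m}\big).
$$
We claim that $Q_\sigma\neq0$ unless $\sigma$ is constant on $I$. Indeed, if $Q_\sigma=0$, there is a linear map $M$ of $T_V$ such that $Mt\cdot a_k=\sigma_k\,t\cdot a_k$ for all $k$. Its transpose acts on $V$ and has each $a_k$, $k\in I$, as an eigenvector with eigenvalue $\sigma_k$. The eigenspaces would split the block $V$, unless there is only one.

Consequently there are $c_2>0$, independent of $n$, and $t'$ in the unit ball of $T_V$, such that $t_0=t^*/h+\Lambda t'$ satisfies
$$
\operatorname{dist}\big(Q_\sigma(t_0/\Lambda),\pi\Gamma\big)\ge c_2\qquad\text{for all non-constant }\sigma. \tag{S4}
$$
To see this, note that as $t'$ varies, $Q_\sigma(t_0/\Lambda)$ comes within distance $1$ of a bounded number of points of $\pi\Gamma$. For each such point, the $t'$ violating (S4) lie in a slab of width $O(c_2)$. For small $c_2$ these slabs do not cover the ball.

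Put $\omega_k=t_0\cdot a_k$ and $t_i=t_0+i\Lambda u$ for $1\le i\le N$. Then $|ht_i-t^*|\le c_1|u|+o(1)$.

*Step 2: the source densities.* By Salem and Zygmund (1954), at least half of the vectors $\theta\in\{-1,1\}^N$ satisfy
$$
\sup_y\Big|\sum_{i=1}^N\theta_ie^{\mathrm i\,iy}\Big|\le D:=C\sqrt{N\log N}.
$$
A Hamming ball of radius $N/4$ has at most $2^Ne^{-N/8}$ points. So there is a set $\Theta$ of at least $e^{N/8}/2$ such vectors with mutual Hamming distances at least $N/4$.

Let $F_N(y)=\sum_{|i|<N}(1-|i|/N)e^{\mathrm i\,iy}\ge0$ be the Fejér kernel, and let $K^\pm=2F_{2N}\pm F_N$. Then $K^+\ge|K^-|$, and the de la Vallée Poussin kernel $K^-$ has Fourier coefficients $1$ for $|i|\le N$. Define
$$
P_1(x)=\frac1D\sum_{i=1}^N\theta_i\cos((\omega_1+i\Lambda)x)
$$
and, for $k\in I\setminus\{1\}$,
$$
P_k(x)=\begin{cases}K^+(\Lambda u_kx)+K^-(\Lambda u_kx)\cos(\omega_kx),&u_k\ne0,\\ \cos(\omega_kx),&u_k=0.\end{cases}
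$$
All $P_k\ge-1$. Let $\Omega_k=1/h$ if $t^*\cdot a_k\ne0$, and $\Omega_k=\Lambda$ otherwise. In the latter case $u_k=0$ and $|\omega_k|\le\Lambda$. Bernstein's inequality, in $L^\infty$ for $P_1$ and in $L^1$ over a period for $K^\pm$, gives $\|(wP_k)^{(i)}\|_1\le C_i\Omega_k^i$. So $wP_k$ obeys the bounds of Definition 2.1 with constant $C\Omega_k^{\alpha_k}$.

Set $\lambda_k=c_3\Omega_k^{-\alpha_k}$ and
$$
f_k=w\Big\{1+\lambda_k\Big(P_k-\int wP_k\Big)\Big\}\quad(k\in I),\qquad f_k=w\quad(k\notin I).
$$
For small $c_3$ we have $f_k\in\mathcal N(\alpha_k,L)$ and $f_k\ge w/2$. Only $f_1$ depends on $\theta$. Let $\mu_\theta$ be the law of $AS$, and let $\mu_0$ be the law obtained when $P_1$ is replaced by $0$. Note that $\mu_0\ge2^{-m}w_A$.

*Step 3: only the joint resonance survives.* Let
$$
G_\theta(x)=\frac1D\sum_{i=1}^N\theta_i\cos(t_i\cdot x),\qquad\lambda=\lambda_1\prod_{k\in I\setminus\{1\}}\frac{\lambda_k}2.
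$$
Then $|G_\theta|\le1$, $|\nabla G_\theta|\le C/h$, and $c\,h^{\alpha^*}(\log n)^{-C}\le\lambda\le h^{\alpha^*}$. We claim that
$$
\|\mu_\theta-\mu_0-\lambda w_AG_\theta\|_1\text{ is negligible}. \tag{S5}
$$

The frequencies of $P_1$ are of order $1/h$, so $\int wP_1$ is negligible. Expand the trigonometric polynomials. Up to a negligible term, $\mu_\theta-\mu_0$ is the image under $A$ of a combination of functions $w^{\otimes m}(x)e^{\mathrm iz\cdot x}$, with
$$
z=(\sigma_k\omega_k)_{k\le m}+\Lambda g,\qquad g\in\Gamma,\quad\sigma_1=\pm1.
$$
The moduli of the coefficients sum to at most $(CN)^m$.

The image of one such function has Fourier transform $\prod_k\varphi_w(t\cdot a_k+z_k)$. By (S2), this is at most $C\exp(-c|A^\top t+z|^{1/2})$ in modulus. Since $A$ has rank $d$, its integral over $t$ is at most $C\exp(-c|\pi z|^{1/2})$. The image has bounded support, so its $L^1$-norm is negligible whenever $|\pi z|\ge c\Lambda$.

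By (S4), this disposes of all non-constant $\sigma$. For constant $\sigma$ we have $\pi z=\Lambda\pi g$, and by (S3) only the terms $z=\pm A^\top t_i$ remain. Such a term has coefficient $\lambda\theta_i/(2D)$, and its image is exactly $w_A(x)e^{\pm\mathrm it_i\cdot x}$. This proves (S5).

*Step 4: separation.* By (S2), $\varphi_{w_A}$ is negligible at all $t_i+t_{i'}$, and at $t_i-t_{i'}$ for $i\ne i'$. So for distinct $\theta,\theta'\in\Theta$, up to a negligible error,
$$
\int w_A(G_\theta-G_{\theta'})^2=\frac1{2D^2}\sum_i(\theta_i-\theta_i')^2\ge\frac c{\log n}.
$$
Integrating the $1$-Lipschitz function $ch(G_\theta-G_{\theta'})$ and using (S5), we obtain
$$
W_1(\mu_\theta,\mu_{\theta'})\ge c\lambda h/\log n. \tag{S6}
$$

*Step 5: the observations are close.* Let $\mu_J$ be the law of $\eta_J=\sum_{j\in J}b_j\varepsilon_j$. For $j\in J$, take an even $\zeta_j\in C_c^\infty(\mathbb R\setminus\{0\})$ that equals $1$ on $[\tfrac14|t^*\cdot b_j|,\,2|t^*\cdot b_j|]$. Let $Z$ be the measure with transform $\prod_{j\in J}\zeta_j(h\,t\cdot b_j)$.

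If $c_1$ is small, this transform equals $1$ within distance $c/h$ of every $\pm t_i$. With $g_\theta=w_AG_\theta$, it follows from (S2) that $g_\theta-g_\theta*Z$ is negligible in supremum norm. It is negligible in $L^1$ too, because $g_\theta$ has bounded support and $|Z|$ has negligible mass outside the unit ball.

Put $\delta=(\log n)^{-5}$. By (S1), the measure $Z*\mu_J$ has norm at most $Ch^{\beta^*}$ and negligible mass outside $\mathbb B(0,\delta)$. Hence
$$
|g_\theta*\mu_J|\le Ch^{\beta^*}\sup_{|z|\le\delta}w_A(\cdot+z)+\mathfrak e, \tag{S7}
$$
where $\mathfrak e$ denotes, here and below, a nonnegative function with negligible integral.

For $|z|\le C\delta$, $w(x+z)$ exceeds $2w(x)$ by at most a negligible amount. Indeed, $w(y)$ is negligible where $1-y^2\le2(\log n)^{-2}$, while $|(\log w)'(y)|\le2(\log n)^4$ where $1-y^2\ge(\log n)^{-2}$. A shift of size $\delta$ in $\mathbb R^d$ is the image under $A$ of a shift of size at most $C\delta$ in $\mathbb R^m$. Therefore
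$$
\sup_{|z|\le\delta}w_A(\cdot+z)\le C\inf_{|z|\le\delta}w_A(\cdot+z)+\mathfrak e\le C\delta^{-2\beta^*}w_A*\mu_J+\mathfrak e,
$$
where the last step uses the small-ball bound of Lemma S1. Let $p_\theta=\mu_\theta*\mu_J$ and $p_0=\mu_0*\mu_J$. Together with (S5), (S7) and $\mu_0\ge2^{-m}w_A$, this gives
$$
|p_\theta-p_0|\le\xi p_0+\mathfrak e,\qquad\xi=Ch^{\alpha^*+\beta^*}(\log n)^{10\beta^*}. \tag{S8}
$$

Let $v_\theta$ be $p_\theta-p_0$ truncated to $[-\xi p_0,\xi p_0]$. Then $\tilde p_\theta=p_0+v_\theta-p_0\int v_\theta$ is a density at negligible $L^1$-distance from $p_\theta$, and $\chi^2(\tilde p_\theta\,\|\,p_0)\le\xi^2$. The choice of $h$ gives $n\xi^2=o(N)$.

By Fano's inequality, every estimator of $\theta$ based on $n$ observations from $\tilde p_\theta$ has average error probability at least $1-(n\xi^2+\log2)/\log|\Theta|$, which tends to $1$. The error probability also tends to $1$ under $p_\theta$. The same holds in model (1), which only adds independent noise. By (S6), the minimax risk is at least $c\lambda h/\log n\ge c\,n^{-E}(\log n)^{-C}$.

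*Step 6: the case $p>1$.* We place the resonance on an isolated set of small mass. Choose $v\in T_V$ with $v\cdot a_k\ne0$ for all $k\in I$. Changing the signs of columns does not alter the class, so assume $v\cdot a_k>0$ on $I$. Let $w^\pm$ be rescalings of $w$ supported in $[\pm\frac12-\rho,\pm\frac12+\rho]$.

For a small fixed $\rho$, the value of $v\cdot X$ when all $S_k$, $k\in I$, lie in $\operatorname{supp}w^+$ exceeds by a fixed margin its value when some of them lie in $\operatorname{supp}w^-$ instead. We call the first part of the support of $X$ the *island*.

For $k\in I$, now take
$$
f_k=w^-+\lambda_k\Big\{w^+(2+P_k)-w^-\int w^+(2+P_k)\Big\}.
$$
These densities lie in $\mathcal N(\alpha_k,L)$, satisfy $f_k\ge w^-/2$, and give the island mass at most $C\lambda$. Both $w^\pm$ satisfy (S2), and the resonant terms involve only $w^+$. Thus (S5), (S7) and the integral bound of Step 4 hold, with $w_A$ now built from $w^+$ for $k\in I$.

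Let $\psi$ be a fixed bounded Lipschitz function equal to $1$ on the island and to $0$ on the rest of the support. Apply the $1$-Lipschitz function $ch\psi(G_\theta-G_{\theta'})$ to an optimal coupling. It contributes only when one of the two points is on the island, so Hölder's inequality gives
$$
c\lambda h/\log n\le(C\lambda)^{1-1/p}\,W_p(\mu_\theta,\mu_{\theta'}).
$$
Hence $W_p^p(\mu_\theta,\mu_{\theta'})\ge c\lambda h^p(\log n)^{-p}\ge c\,n^{-E}(\log n)^{-C}$.

This time let $p_\theta=\mu_\theta*\mu_\eta$ and $p_0=\mu_0*\mu_\eta$, and let $\mu'$ be the law of $\eta-\eta_J$. By (S5) and (S7), for a large fixed $R$,
$$
|p_\theta-p_0|(y)\le C\lambda h^{\beta^*}\mu'(\mathbb B(y,R))+\mathfrak e(y).
$$
The density $\mu_0$ is bounded below on a fixed ball. By (E3),
$$
p_0(y)\ge c\,\mu_\eta(\mathbb B(y,2R))\ge c\,\mathsf P(|\eta_J|\le R)\,\mu'(\mathbb B(y,R)).
$$
So (S8) holds, and Fano's inequality concludes as in Step 5.

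*Step 7: the case $E=1/2$.* Relabel so that $1\in I$. Take $f_k=w$ outside $I$ and $f_k=(w^-+w^+)/2$ on $I$. As an alternative, shift the two weights in $f_1$ by $\pm c/\sqrt n$. The mass of the island changes by a multiple of $n^{-1/2}$, so $W_p^p\ge cn^{-1/2}$ between the two signal laws. Their $\chi^2$-divergence is at most $4c^2/n$. Le Cam's two-point method gives the bound. ∎

**Proof of Corollary 5.2.** Part (a) combines Theorems 4.3 and 5.1.

For (b), it suffices to show that $E=E_{\rm all}$, which is clear for irreducible $A$. For almost every $A$, any $d$ columns are independent. A proper subspace then contains no more columns than its dimension, so $A$ is irreducible if $m>d$.

If $m=d$, then for almost every $A$ the matrix $A^{-1}B$ has no zero entry. Given $t\ne0$, choose $k$ with $t\cdot a_k\ne0$. The $k$th row $t'$ of $A^{-1}$ lies in $T_{\mathbb Ra_k}$ and satisfies $\alpha(t')\le\alpha(t)$ and $\beta(t')=\beta_+$. The formula of Section 6 then gives $e(t')\le e(t)$.

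For (c), the upper bound follows from the oracle inequality and Proposition 4.2. For the lower bound, take $\boldsymbol\alpha=\mathbf 0$ and a generic $A$, for which $E=E_{\rm all}=E_0$. ∎

## S4. Proof for unknown noise

**Proof of Theorem 7.1.** Both $Y$ and $\eta$ are factor vectors, with $m+q$ and $q$ factors. Normalize the noise columns to unit length and truncate the corresponding factors at $(\log n)^2$. This changes the laws of the samples by a negligible amount.

Proposition 3.1, with $\omega$ the point mass at $0$, then gives densities $\hat f_s$ and $\hat g_s$ such that, with probability at least $1-3/n$,
$$
\|\hat f_s-\mu*\mu_\eta*\gamma_s\|_1\le2r_s,\qquad\|\hat g_s-\mu_\eta*\gamma_s\|_1\le2r_s\qquad(s\le s_n).
$$
Output any $\nu$ in the class under consideration with $\|\nu*\hat g_s-\hat f_s\|_1\le4r_s$ for all $s\le s_n$, and a fixed law if there is none.

On the event above, $\mu$ is admissible, and every admissible $\nu$ satisfies $\|(\nu-\mu)*\mu_\eta*\gamma_s\|_1\le8r_s$. Apply Propositions 4.1 and 4.2 with the true noise law. For the class $\mathcal F_m$ this gives (b). For (a), run the procedure in each block on the two projected samples and convolve the results, as in the proof of Theorem 4.3. ∎
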